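\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TAS}{\texttt{test\&set()}}
\newcommand{\reset}{\texttt{reset()}}
\newcommand{\lock}{\texttt{lock()}}
\newcommand{\unlock}{\texttt{unlock()}}
\newcommand{\climb}{\texttt{climb()}}
\newcommand{\clean}{\texttt{clean()}}
\newcommand{\compete}{\texttt{compete}}
\newcommand{\win}{\texttt{win}}
\newcommand{\lose}{\texttt{lose}}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\ind}{\hspace*{1.5em}}

\title{Limited-Use Mutual Exclusion and Long-Lived Test-and-Set\\ in Logarithmic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burns and Lynch proved that deadlock-free mutual exclusion for $n$ processes requires $n$ atomic registers.
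The same bound applies to long-lived test-and-set objects, whereas a test-and-set object that is never reset needs only $\Theta(\log n)$ registers.
This paper shows that the linear bound takes effect only after exponentially many uses.
We give a deterministic deadlock-free lock that supports $N$ passages with $\lceil\log(nN)\rceil+2$ registers.
We also implement a linearizable long-lived test-and-set object that supports $N$ resets from $O(\log(nN))$ registers.
It has a deterministic obstruction-free version, and a version that is randomized wait-free against the strong adaptive adversary.
All registers have $O(\log(nN))$ bits.
Thus polynomially many uses cost asymptotically no more space than one.

We further prove that both problems require $\Omega(\min\{\sqrt n,\log N\})$ registers, of any size.
Hence their space complexity is $\Theta(\log N)$ for $n\le N\le 2^{\sqrt n}$.
In this range, the $O(\log N)$ contention-free step complexity of our algorithms is optimal among algorithms with $O(\log N)$ registers.
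\end{abstract}

\section{Introduction}

A \emph{lock} lets asynchronous processes take turns in a critical section.
Its non-blocking counterpart is the \emph{long-lived test-and-set} (\emph{TAS}) object.
This is a bit with two operations: \TAS{} returns the bit and sets it to 1, and \reset{} allows the process that found a 0 to restore it.
We study how many read/write registers $n$ processes need to implement these objects.

The two extreme cases are understood.
For unlimited use, Burns and Lynch~\cite{BL} showed that $n$ registers are necessary and sufficient for a deadlock-free lock.
Their argument also applies to long-lived TAS, for which Aghazadeh and Woelfel~\cite{AW} gave a randomized implementation from $O(n)$ registers.
A single use amounts to electing a leader.
Styer and Peterson~\cite{SP} showed that a deadlock-free election takes $\lceil\log n\rceil+1$ registers.
Giakkoupis, Helmi, Higham and Woelfel~\cite{GHHW} proved that $\Theta(\log n)$ registers also suffice for a one-shot TAS object that is obstruction-free, or randomized wait-free against the oblivious adversary.
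The long-lived object they derive from it has $O(n\log n)$ registers, and they point to the Burns--Lynch bound as the obstacle to sublinear space.

An actual object is used some finite number $N$ of times.
Limits of this kind are known to lower the step complexity of counters and related objects; see~\cite{AACH}.
For locks and TAS, the obvious way to exploit such a limit is to allocate a new election for each use.
This takes $\Theta(N\log n)$ registers, which exceeds $n$ even if every process enters the critical section only once.
We know of no earlier algorithm with $o(n)$ registers for that case.
Our first result is that the dependence on $N$ can be logarithmic.
Throughout, $n,N\ge2$.

\begin{theorem}\label{thm:lock}
There is a deterministic deadlock-free lock for $n$ processes and at most $N$ passages that uses $\lceil\log(nN)\rceil+2$ registers of $O(\log(nN))$ bits.
A passage without contention takes $O(\log(nN))$ steps.
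\end{theorem}

For example, 86 registers serve a million processes for $2^{64}$ passages.
The theorem also shows that every proof of the Burns--Lynch bound must involve exponentially long executions.

A lock may block forever when one process stops.
Our main result achieves the same asymptotic space without blocking.

\begin{theorem}\label{thm:tas}
A linearizable long-lived TAS object for $n$ processes, supporting at most $N$ \reset{} calls and any number of \TAS{} calls, can be implemented from $O(\log(nN))$ registers of $O(\log(nN))$ bits, in each of the following two ways.
\begin{enumerate}
\item[(a)] The implementation is deterministic and obstruction-free. The solo step complexity is $O(\log(nN))$ for \TAS{} and $O(1)$ for \reset{}.
\item[(b)] The implementation is randomized wait-free against the strong adaptive adversary. If the adversary invokes at most $K$ operations, of which at most $k$ are pending at any time, then the expected total number of steps is $O(Kk^2\log(nN))$.
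\end{enumerate}
\end{theorem}

For $N=n^{O(1)}$, part (a) has the same asymptotic space, register size and solo step complexity as the one-shot object of~\cite{GHHW}.
Against the strong adversary, the most space efficient published algorithms we know of use $\Theta(n)$ registers even without resets~\cite{AGTV,GW}.
Those algorithms are faster than ours under high contention.
Note also that the time bound in (b) is amortized, and that the wait-freedom of an individual call relies on the limit $N$.

We complement the algorithms with a tradeoff between space, time and the number of uses.
The \emph{write complexity} of an implementation is the number of distinct registers a process must write to acquire the object when there is no contention.
Section~\ref{sec:lower} gives the precise definition.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$ there is a constant $c$ with the following property.
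Suppose $m$ registers of any size implement, for $n$ processes, either a deterministic deadlock-free lock for $N$ passages, or an obstruction-free or randomized wait-free long-lived TAS object for $N$ resets.
If the write complexity is $s$, then
\[
n\le c\,m\,s\qquad\text{or}\qquad N\le c\,m\,(2+\varepsilon)^s .
\]
\end{theorem}

Since $s\le m$, we get $m=\Omega(\min\{\sqrt n,\log N\})$.
Together, the three theorems yield the following.

\begin{corollary}
For $n\le N\le2^{\sqrt n}$, the problems in Theorem~\ref{thm:lower} have space complexity $\Theta(\log N)$, and every implementation from $O(\log N)$ registers has write complexity $\Omega(\log N)$.
If $\log n=o(\log N)$ and $\log N=o(\sqrt n)$, then the space complexity of the lock is $(1\pm o(1))\log N$.
\end{corollary}

In contrast, constant contention-free time is possible for locks with linear space~\cite{Lamport}, and constant solo step complexity is possible for one-shot TAS~\cite{AE}.
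For $N$ much larger than $2^{\sqrt n}$, our upper and lower bounds do not match.

The one-shot object of~\cite{GHHW} is a chain of \emph{sifters}, each of which lets at most $(2q+1)/3$ of $q$ callers through.
Such a chain cannot simply be erased and reused, because a slow loser may still write to it much later.
Our main tool is a sifter that tolerates these writes.

A \emph{renewable sifter} is attached to a counter, called the \emph{epoch}.
The epoch is initially 0, can be read in one step, and is incremented by the environment at arbitrary times.
The only operation is $\compete(x)$, where $x$ is a name that is unique to the call.
It returns \win{} or \lose{}, and every finite execution must satisfy two properties.
\begin{enumerate}
\item[(P1)] If there are $q$ calls and $r$ increments, then at most $(2q+r+1)/3$ calls return \win.
\item[(P2)] If all calls have returned and some call was invoked in the last epoch, then some call returns \win{} in the last epoch.
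\end{enumerate}
Property (P1) says that the surplus over one call per epoch shrinks by a factor of $2/3$.
It bounds the surplus of the whole execution, not that of each epoch.

\begin{theorem}\label{thm:sifter}
A renewable sifter can be implemented from nine registers, each holding $O(1)$ names, process identifiers and epoch numbers.
The deterministic version of the implementation has solo step complexity $O(1)$.
The randomized version takes $O(k^2K)$ steps in total, in expectation, against any strong adversary that makes at most $K$ calls and increments and keeps at most $k$ calls pending at a time.
\end{theorem}

Several ingredients are borrowed.
The climbing procedure of our lock is essentially the election algorithm of Styer and Peterson~\cite{SP}; what is new is its reuse, and the quantity that is shown to halve.
From~\cite{GHHW} we take the chain of deterministic sifters, the idea of charging winners to losers, and the technique for scanning bounded registers.
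The randomized contest inside our sifter adapts the two-process TAS of Tromp and Vit\'anyi~\cite{TV}.
The lower bound adds a potential function to the hiding argument of Burns and Lynch~\cite{BL}.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:lock} presents the lock.
Section~\ref{sec:tas} derives Theorem~\ref{thm:tas} from Theorem~\ref{thm:sifter}, which is proved in Sections~\ref{sec:sifter}--\ref{sec:random}.
Section~\ref{sec:lower} contains the lower bound.

\section{Model and Preliminaries}\label{sec:model}

There are $n$ asynchronous processes with identifiers $1,\dots,n$.
They share atomic multi-reader multi-writer registers.
In pseudocode, shared registers have upper-case names, and each access to one is a separate step.
Statements on the same line are executed from left to right.
Logarithms are to base 2 unless another base is shown.

A process uses a lock by calling \lock{} and \unlock{} alternately, and it is in the \emph{critical section} between the two.
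A lock \emph{for $N$ passages} has to be correct in executions with at most $N$ calls of \lock{}.
At most one process may be in the critical section at a time.
An execution is \emph{fair} if each process with a pending call keeps taking steps and each process in the critical section eventually calls \unlock{}.
Because the number of calls is finite, \emph{deadlock-freedom} means that in a fair execution every call returns.

The bit of a long-lived TAS object is initially 0.
A \TAS{} call is \emph{successful} if it returns 0.
Each successful call entitles its caller to one \reset{}, and no other resets are allowed.
Implementations must be linearizable~\cite{HW} for all outcomes of their coin flips.

An implementation is \emph{obstruction-free} if a process that runs alone from any reachable configuration completes its call.
The \emph{solo step complexity} is the maximum length of such a run.
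The \emph{strong adaptive adversary} decides which operations are invoked and who takes the next step, knowing the entire past, including all coin flips made so far.
An implementation is \emph{randomized wait-free} against a class of adversaries if, under each of them, every call takes finitely many steps in expectation.

\section{Space Efficient Mutual Exclusion}\label{sec:lock}

The lock is shown in Figure~\ref{fig:lock}.
A process writes its identifier to $T$ and then climbs through $h=\lceil\log(nN)\rceil$ levels for as long as $T$ is unchanged.
If it fails, it removes its identifier from $V$ and tries again after the counter $U$ has changed.

\begin{figure}[ht]
\small
\textbf{Shared registers:} $T$ and $V[1],\dots,V[h]$, initially $\bot$; $U$, initially 0.

\medskip
\begin{tabular}{rl}
&\lock\\
L1&\kw{loop}\\
L2&\ind $u:=U$; \ $T:=p$\\
L3&\ind \kw{if} \climb{} \kw{then return}\\
L4&\ind \clean\\
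L5&\ind \kw{wait until} $U\ne u$\\[3pt]
&\climb\\
L6&\kw{for} $j:=1,\dots,h$\\
L7&\ind \kw{while} $V[j]\neq\bot$ \kw{do if} $T\ne p$ \kw{then return} false\\
L8&\ind $V[j]:=p$\\
L9&\ind \kw{if} $T\ne p$ \kw{then return} false\\
L10&\kw{return} true\\[3pt]
&\clean\\
L11&\kw{for} $j:=h,\dots,1$ \kw{do if} $V[j]=p$ \kw{then} $V[j]:=\bot$\\[3pt]
&\unlock\\
L12&$u:=U$; \ $U:=u+1$; \ \clean
\end{tabular}
\caption{The lock, for process $p$.}\label{fig:lock}
\end{figure}

An \emph{attempt} starts at Line~L2 and ends when the same process next completes \clean{}.
At that point no entry of $V$ contains the identifier of the process.
An attempt \emph{passes level 0} when it writes $T$.
It \emph{passes level} $j\ge1$ when it reads its own identifier in Line~L9 of iteration $j$.
Nobody writes $T$ between an attempt's write to $T$ and any of its passes.
This implies the following.

\begin{observation}\label{obs:turn}
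If attempt $b$ passes level $j$ after attempt $a$ does, then $b$ writes $T$ after $a$ passes level $j$.
\end{observation}

An attempt is \emph{above level $j$} from the time it passes that level until its \clean{} call has finished with $V[j+1]$.
For $j=h$, this period ends when \clean{} begins.
An attempt is \emph{overtaken at level $j$} if another attempt passes level $j$ while it is above that level.
Let $Y_j$ be the set of attempts overtaken at level $j$.

\begin{lemma}\label{lem:half}
In every finite execution, $|Y_j|\le|Y_{j-1}|/2$ for $1\le j\le h$.
\end{lemma}

\begin{proof}
Let $a\in Y_j$ be overtaken by $b$, and let $t_a$ be the time of $a$'s write to $V[j]$ in Line~L8.
By Observation~\ref{obs:turn}, while $a$ is above level $j$, attempt $b$ passes level $j-1$, reads $\bot$ from $V[j]$, and writes $V[j]$.
We draw three conclusions.
First, $Y_j\subseteq Y_{j-1}$.
Second, an attempt in $Y_j$ does not find its identifier in $V[j]$ when it cleans, so it never writes $\bot$ there.
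Third, $\bot$ is written to $V[j]$ after $t_a$.

Let $x(a)$ be the attempt that makes the first such write.
Then $x(a)\notin Y_j$, and in particular $x(a)\ne a$.
Since $x(a)$ cleans $V[j]$, it has passed level $j-1$, read $\bot$ from $V[j]$, and written its identifier there.

Suppose $x(a)$ wrote $T$ after $a$ did.
Then it did so after $a$ passed level $j$, so it read $\bot$ from $V[j]$ after $t_a$.
This requires an earlier write of $\bot$ after $t_a$, contrary to the choice of $x(a)$.
Hence $x(a)$ wrote $T$ first, and it passed level $j-1$ before $a$ wrote $T$.
It stays above level $j-1$ until after $t_a$, so $a$ overtakes it there.
Thus $x(a)\in Y_{j-1}\setminus Y_j$.

Finally, let $a'\in Y_j$ pass level $j$ after $a$.
By Observation~\ref{obs:turn}, $a'$ reads $\bot$ from $V[j]$ between $t_a$ and $t_{a'}$.
So $x(a)$ and $x(a')$ are defined by different writes.
An attempt writes $\bot$ to $V[j]$ at most once, so $x$ is an injection from $Y_j$ into $Y_{j-1}\setminus Y_j$.
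\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lock}]
A process is above level $h$ while it is in the critical section and while it increments $U$.
For mutual exclusion it therefore suffices to show that $Y_h$ is always empty.
Consider a shortest execution in which it is not.
The increments in this execution do not overlap.
Hence every attempt reads a value in $\{0,\dots,N-1\}$ in Line~L2, and successive attempts of one process read increasing values.
So there are at most $nN$ attempts.
The last one to write $T$ is not in $Y_0$.
Lemma~\ref{lem:half} gives $|Y_h|\le(nN-1)/2^h<1$, a contradiction.

Now suppose that a \lock{} call by $p$ never returns in a fair execution.
There are at most $nN$ attempts, so some attempt $a$ is the last to write $T$.
Every other attempt eventually leaves \climb{} and completes \clean{}.
After that nothing delays $a$, and $a$ never sees $T$ change.
So $a$ enters the critical section and later increments $U$.
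The last attempt of $p$ fails, and it read $U$ before $a$ wrote $T$.
Therefore $p$ leaves Line~L5 and starts another attempt, a contradiction.
The bounds on space and steps are immediate from the code.
\end{proof}

\section{Space Efficient Long-Lived Test-and-Set}\label{sec:tas}

We now prove Theorem~\ref{thm:tas}, assuming Theorem~\ref{thm:sifter}.
The implementation, in Figure~\ref{fig:tas}, uses renewable sifters $G_1,\dots,G_h$, where now $h=\lceil\log_{3/2}(n(N+1))\rceil$.
Their common epoch is $\lfloor E/2\rfloor$, and $E$ is odd while a reset is in progress.
We say that a reset \emph{commits} when it executes Line~R3.
In total there are $9h+3$ registers.

\begin{figure}[ht]
\small
\textbf{Shared registers:} $E$, initially 0; $D$ and $B$, initially $\bot$.\\
\textbf{Persistent local variable:} $\mathit{last}$, initially $\bot$.

\medskip
\begin{tabular}{rl}
&\TAS\\
T1&$v:=E$\\
T2&\kw{if} $v$ is odd \kw{or} $v=\mathit{last}$ \kw{then return} 1\\
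T3&$\mathit{last}:=v$; \ $d:=D$; \ $b:=B$; \ $\mathit{open}:=(d=b)$\\
T4&$D:=(p,v)$\\
T5&\kw{loop}\\
T6&\ind $d:=D$; \ $b:=B$; \ $v':=E$\\
T7&\ind \kw{if} $v'$ is even \kw{then exit loop}\\
T8&\ind \kw{if} $d=b$ \kw{then return} 1\\
T9&\ind $B:=d$\\
T10&\kw{if} $v'=v$ \kw{and not} $\mathit{open}$ \kw{then return} 1\\
T11&\kw{for} $j:=1,\dots,h$ \kw{do if} $G_j.\compete((p,v))=\lose$ \kw{then return} 1\\
T12&\kw{return} 0\\[3pt]
&\reset\\
R1&$v:=E$; \ $E:=v+1$\\
R2&\kw{loop} $d:=D$; \ $b:=B$; \ \kw{if} $d=b$ \kw{then exit loop else} $B:=d$\\
R3&$E:=v+2$
\end{tabular}
\caption{The long-lived TAS object, for process $p$.}\label{fig:tas}
\end{figure}

One-shot TAS algorithms obtain linearizability from a doorway bit, which keeps latecomers from winning; see~\cite{GW}.
Here the doorway must be reopened after every use, in spite of delayed writes.
Our door is open when $D=B$.
A call closes it by writing a new value to $D$, and a reset opens it by copying $D$ to $B$.
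A delayed copy carries an outdated value, so it cannot reopen a door that was closed by a write to $D$ in the current epoch.
A delayed write may, however, close the door of a later epoch.
The call responsible then either repairs the door, if a reset is in progress, or competes in that later epoch.

\begin{lemma}\label{lem:unique}
If $r$ resets have committed, then at most $r+1$ calls have returned 0.
\end{lemma}

\begin{proof}
Consider a shortest execution that violates the claim.
When its $i$-th reset is invoked, at least $i$ calls have returned 0, so the previous $i-1$ resets have committed.
Hence $E$ only increases, $E\le2N$, and the epoch is the number $r$ of commits.
By Line~T2, the names $(p,v)$ are distinct, and there are at most $n(N+1)$ of them.

Let $q_0$ be the number of calls that reach Line~T11, and let $q_j$ be the number that return \win{} from $G_j$.
By (P1),
\[
q_j-(r+1)\le\tfrac23\bigl(q_{j-1}-(r+1)\bigr).
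\]
So $q_h-(r+1)<(2/3)^h\,n(N+1)\le1$, a contradiction.
\end{proof}

It follows that in every execution resets do not overlap and no value is written to $D$ twice.

A process that runs alone leaves the loops in Lines~T5 and~R2 after $O(1)$ steps.
With deterministic sifters, this gives the solo step complexities in Theorem~\ref{thm:tas}(a).
In both versions, any finite execution can be extended so that all pending calls finish.

\begin{lemma}
The implementation is linearizable.
\end{lemma}

\begin{proof}
It suffices to consider a finite execution in which all calls have finished.
Let $t_1<\dots<t_r$ be the times of the commits, and let $t_0$ be the start of the execution.
Let $z_0,z_1,\dots$ be the successful calls, in the order in which they return.
By Lemma~\ref{lem:unique}, $z_e$ returns after $t_e$.
For $e<r$, call $z_e$ exists and returns before the $(e+1)$-th reset is invoked.
Call $z_r$ may or may not exist.
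We have $E=2e$ from $t_e$ until $z_e$ returns, or from $t_e$ onwards if $z_e$ does not exist.

Linearize each reset at its commit.
Linearize $z_e$ at its invocation or immediately after $t_e$, whichever is later.
Call the period from $t_e$ to this point \emph{gap $e$}; if $z_r$ does not exist, gap $r$ never ends.
The bit is 0 exactly in the gaps.
An unsuccessful call can be linearized at any of its points outside the gaps, so it remains to show that no unsuccessful call lies entirely within one gap.

Suppose one lies within gap $e$.
It reads $v=2e$.
So this call, or an earlier call of the same process with $v=2e$, writes $D$ during gap $e$.

\emph{Case 1: $z_e$ exists.}
Then $z_e$ is invoked after this write, and all its reads of $E$ return $2e$.
Every value written to $B$ before $z_e$ returns was read from $D$ before $t_e$.
Indeed, it was read either by an earlier reset, or in Line~T6 before a read of an odd value from $E$.
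But the value that $z_e$ reads from $D$ in Line~T3 was first written after $t_e$.
So $z_e$ finds the door closed and returns 1 in Line~T10, a contradiction.

\emph{Case 2: $e=r$ and $z_r$ does not exist.}
We show that some call reaches Line~T11 after $t_r$.
This is clear if a call with $v<2r$ reads $v'=2r$ in Line~T6, so assume that none does.
Every write in Line~T4 or~T9 is followed by Line~T6.
Hence no call with $v<2r$ writes $D$ or $B$ after $t_r$.

We claim that $D=B$ at time $t_r$.
This holds if $r=0$.
It also holds if neither register is written between the start of the last iteration of Line~R2 and $t_r$.
Otherwise, the last such write is made by a \TAS{} call with $v<2r$, while $E=2r-1$.
That call next executes Line~T6, where by our assumption it reads $v'=2r-1$.
It does not write $B$ again, either before or after $t_r$.
So it saw $d=b$, which proves the claim.

Consequently, the first call to write $D$ after $t_r$ finds the door open and reaches Line~T11.
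Now apply (P2) to $G_1,\dots,G_h$ in turn.
Some call returns 0 after $t_r$, so $z_r$ exists, a contradiction.
\end{proof}

It remains to prove the step bound in Theorem~\ref{thm:tas}(b).
Divide the execution into periods at the writes to $D$.
In one period, at most $k$ writes to $B$ belong to loop iterations that began before the period.
All other writes to $B$ store the current value of $D$.
After an operation has made a write of the second kind, it writes $B$ again in the period only if a write of the first kind intervenes.
So an operation makes $O(k)$ iterations in each period that it overlaps.
There are $O(kK)$ overlapping pairs of an operation and a period, so Lines~T5--T9 and~R2 take $O(k^2K)$ steps in total.
By Theorem~\ref{thm:sifter}, the sifters take $O(k^2Kh)$ steps in expectation.

Calls that return in Line~T2 take one step and write nothing, so they need not be counted in $K$ in this argument.
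At most $n(N+1)+N$ other operations occur in any execution.
Their expected total number of steps is therefore finite, which proves randomized wait-freedom.

\section{Sifter Implementation}\label{sec:sifter}

The sifter is shown in Figure~\ref{fig:sifter}.
It has two \emph{sides}, 0 and 1.
Side $i$ consists of a \emph{seat} $A[i]$ and two \emph{flags} $F[i]$ and $M[i]$.
A call $x$ \emph{holds} seat $i$ if $A[i]=x$.
One more register, $W$, is used by calls that are about to win.
For now we assume an atomic scan of these seven registers and the epoch.
Section~\ref{sec:scan} implements it with two further registers.

When the epoch is $e$, the \emph{rank} of side $i$ is
\[
\rho_i=\begin{cases}
2&\text{if $W=(A[i],e)$, or $F[i]=M[i]=(y,e,c)$ for some $y$ and $c$;}\\
1&\text{otherwise, if $F[i]=(A[i],e,c)$ for some $c$;}\\
0&\text{in all other cases.}
\end{cases}
\]
In Line~C11 a call chooses \emph{up} or \emph{down}.
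The deterministic version chooses up if and only if $\rho_j=0$.
The randomized version flips a fair coin.
Properties (P1) and (P2) will hold for arbitrary choices.

\begin{figure}[ht]
\small
\textbf{Shared registers:} $A[0],A[1],F[0],F[1],M[0],M[1],W$, initially $\bot$.\\
All conditions and right-hand sides in Lines~C4--C12 refer to the result of the scan in Line~C3.

\medskip
\begin{tabular}{rl}
&$\compete(x)$\\
C1&$A[0]:=x$\\
C2&\kw{loop}\\
C3&\ind scan the registers and the epoch $e$\\
C4&\ind \kw{if} $x$ holds no seat \kw{then return} \lose\\
C5&\ind \kw{else if} $x$ holds both seats \kw{then} \{\kw{if} $W=(x,e)$ \kw{then return} \win{} \kw{else} $W:=(x,e)$\}\\
C6&\ind \kw{else} let $i$ be the seat that $x$ holds, and let $j=1-i$\\
C7&\ind\ind \kw{if} $W$ contains the name $x$ \kw{then} $W:=\bot$\\
C8&\ind\ind \kw{else if} $\rho_i=2$ \kw{and} $\rho_j<2$ \kw{then} $A[j]:=x$\\
C9&\ind\ind \kw{else if} $x$'s previous write was in Line~C12 \kw{and} $\rho_j>0$ \kw{then return} \lose\\
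C10&\ind\ind \kw{else if} $\rho_i\ne1$ \kw{then} $F[i]:=(x,e,c)$, for the least $c\in\{0,1\}$ with $(x,e,c)\ne M[i]$\\
C11&\ind\ind \kw{else if} the choice is up \kw{then} $M[i]:=F[i]$\\
C12&\ind\ind \kw{else} $F[i]:=\bot$
\end{tabular}
\caption{The renewable sifter.}\label{fig:sifter}
\end{figure}

\subsection{Intuition for Correctness}

To win, a call must hold both seats.
It may take the second seat only after seeing that its own side has rank 2 and the other side does not.
Normally the two holders cannot both have this permission.
So the call that is displaced has nowhere to go, and it loses.
The exception arises when a rank drops without the holder's knowledge.
This takes either an increment of the epoch or the final write of a call that is bound to lose.
Each winner but the first can therefore be charged to an increment or to a loser, which gives (P1).

A seated call gives up only after lowering its own side to rank 0 and then seeing that the other side has positive rank.
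So the last two holders cannot both give up, which gives (P2).

Finally, the condition $F[i]=M[i]$ does not mention the holder of seat $i$.
Thus a new holder inherits rank 2 from its predecessor.
This prevents the strong adversary from undoing the outcome of a coin flip by replacing the call that benefited from it.

\subsection{Notation and Terminology}

We identify a call with its name.
A call \emph{has won} once it has made a scan that causes it to return \win.
It is \emph{moving} between a scan that leads to the write in Line~C8 and that write.
It is \emph{out} if it has executed Line~C1, holds no seat, is not moving, and has not won.
A write by a call that is out is \emph{stale}.
A \emph{sweep} is a write to a seat after which the writer holds both seats.

Only $x$ writes values that contain the name $x$.
This includes Line~C11, which is reached only if $\rho_i=1$.
The code also implies the following.

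\begin{observation}\label{obs:out}
A call that is out stays out, never wins, and makes at most one more choice and one more write.
A call that makes a choice for side $i$, or writes a flag of side $i$, either holds seat $i$ at that time or is out.
\end{observation}

\subsection{Proof of Correctness}

\begin{lemma}\label{lem:sweep}
Let $\sigma$ and $\sigma'$ be consecutive sweeps.
After $\sigma$ and no later than $\sigma'$, the epoch is incremented, or a stale write occurs, or some call becomes out.
\end{lemma}

\begin{proof}
Let $\sigma'$ be a write by $w$ to seat $j$, and let $i=1-j$.
This write is in Line~C8, and it displaces a call $u\neq w$, which then holds no seat.
So $u$ becomes out at $\sigma'$ unless it is moving or has won.
Assume that it is moving or has won.

Let $s_u$ and $s_w$ be the last scans of $u$ and $w$ before $\sigma'$.
Neither call writes between its scan and $\sigma'$.
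So $u$ holds seat $j$ from $s_u$ to $\sigma'$, and $w$ holds seat $i$ from $s_w$ to $\sigma'$.
Immediately after $\sigma$, only the writer of $\sigma$ holds a seat.
Hence both scans follow $\sigma$.

At $s_w$ we have $\rho_i=2>\rho_j$.
At $s_u$ we have $\rho_j=2$, and also $\rho_i<2$ if $u$ is moving.
If $s_u$ precedes $s_w$, then $\rho_j$ drops from 2 between the scans; let $z=u$.
If $s_w$ precedes $s_u$, then $u$ does not hold both seats at $s_u$, so it is moving, and $\rho_i$ drops from 2 between the scans; let $z=w$.
In both cases the rank of a side drops while $z$ holds its seat and does not write.

The drop is caused by an increment, a write to a flag of that side, or a write to $W$.
A write to a flag is stale by Observation~\ref{obs:out}.
So suppose the cause is a write to $W$.
If $z$ is moving, then by Line~C7 its name is not in $W$, and such a write cannot affect the rank.
Hence $z$ has won.

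Let $y$ be the first call to write $W$ after the final scan of $z$.
Between that scan and this write, $z$ holds a seat and $W$ contains $z$.
A scan by $y$ in that interval would lead to neither the write in Line~C5 nor the one in Line~C7.
So $y$ was already about to write $W$ at the final scan of $z$, when $z$ held both seats.
Thus $y$ was out, and its write is stale.
\end{proof}

\begin{lemma}\label{lem:P1}
Property (P1) holds.
Moreover, an execution with $q$ calls and $r$ increments contains at most $2q+r+1$ sweeps.
\end{lemma}

\begin{proof}
If $g$ calls return \win, then at most $q-g$ calls are out.
Each of these becomes out once and makes at most one stale write.
By Lemma~\ref{lem:sweep} there are at most $1+r+2(q-g)$ sweeps.
Every winner performs a sweep, so $g\le1+r+2(q-g)$.
\end{proof}

\begin{lemma}\label{lem:ghost}
Suppose $x$ holds seat $i$ in a scan that makes it return \lose{} in Line~C9.
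From then on, $\rho_i=0$ for as long as $x$ holds seat $i$.
\end{lemma}

\begin{proof}
The last write of $x$ set $F[i]$ to $\bot$, and $x$ has held seat $i$ since before that write.
By Line~C7, $W$ does not contain $x$.
So neither $W$ nor $F[i]$ contains $x$ again, and the rank can be positive only if $F[i]=M[i]=(y,e,c)$ for some $y\ne x$.

In that case $y$ wrote $F[i]$ in Line~C10 after the last write of $x$.
This write was stale, so it was $y$'s last.
Hence $y$ wrote $(y,e,c)$ to $M[i]$ before the scan that led to this write, and the value has been in $M[i]$ ever since.
This contradicts the choice of $c$ in Line~C10.
\end{proof}

\begin{lemma}
Property (P2) holds.
\end{lemma}

\begin{proof}
Let $e$ be the last epoch.
Some call is invoked in it, so the last write to a seat occurs in epoch $e$.
Among the calls that hold a seat at the end, let $y$ be the one whose final scan $s$ is latest.
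Then $s$ follows the last write to a seat.
If $y$ wins, we are done.

Otherwise $y$ returns in Line~C9, so at $s$ it holds one seat $i$, and $\rho_j>0$ for $j=1-i$.
The value of $W$ or $F[j]$ that makes $\rho_j$ positive stems from a scan in epoch $e$ by a call that held seat $j$.
Let $z\ne y$ be the final holder of seat $j$.
Either $z$ made that scan, or it took the seat afterwards.
So the final scan of $z$ is in epoch $e$.
It precedes $s$, and $z$ holds seat $j$ in it.
By Lemma~\ref{lem:ghost}, $z$ did not return in Line~C9.
Hence $z$ wins.
\end{proof}

\begin{lemma}\label{lem:solo}
In the deterministic version, a call that runs alone returns after $O(1)$ scans and writes.
\end{lemma}

\begin{proof}
After at most one write, the call scans.
If it holds no seat, it loses.
If it holds both, it wins after at most one more write.
Otherwise it holds one seat $i$, and it first removes its name from $W$ if necessary.
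Then it either takes the other seat and wins, or loses in Line~C9, or reaches Line~C11 after at most one write in Line~C10.
If $\rho_j=0$, it chooses up, takes the other seat, and wins.
If $\rho_j>0$, it chooses down and loses in Line~C9.
\end{proof}

\section{Scans from Bounded Registers}\label{sec:scan}

In the snapshot algorithm of~\cite{GHHW}, scanners detect interference through one shared register, and so they can obstruct each other forever.
We avoid this by providing one such register, $H[i]$, for each seat.
This works because only a seated call needs a consistent view.

Every value written to one of the seven registers is tagged with the identifier of the writing process and with a bit that alternates over this process's writes to that register.
Before each such write, the process writes $\bot$ to $H[0]$ and $H[1]$.
To scan, call $x$ repeats the following iteration.
\begin{enumerate}
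\item Read both seats. If neither contains $x$, report that $x$ holds no seat and stop.
\item Write $x$ to $H[i]$, where $i$ is a seat that contained $x$.
\item Read the seven registers and the epoch, and then read them all again.
\item Read $H[i]$. If it contains $x$ and the two views are equal, return that view.
\end{enumerate}

\begin{lemma}\label{lem:scan}
Scans and writes can be linearized, with each write at its access to the register being updated.
A scan that runs alone takes $O(1)$ steps.
If $w$ writes are begun, the epoch is incremented $r$ times, and at most $k$ calls are pending at a time, then all scans and writes take $O(k(w+r))$ steps.
\end{lemma}

\begin{proof}
A scan that stops in item 1 is linearized at its last read.
Since only $x$ writes $x$ to a seat, $x$ holds no seat at that time, and Line~C4 uses no other information.

A scan that returns in item 4 is linearized between its two views.
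Nobody wrote $H[i]$ between items 2 and 4, so each process updated at most one of the seven registers in that time.
If a register had been updated between its two reads, the two values would carry different identifiers or different bits.
The epoch never decreases.
So the view is correct at the linearization point.

Suppose an iteration of $x$ fails.
Then it contains an increment, a step of another call's write, or a write to $H[i]$ in item 2 by another call $y$.
In the last case, if $y$ holds seat $i$, then the iteration also contains a write to that seat.
If $y$ does not hold seat $i$, then $y$ was displaced from it during its own current iteration, and each write to a seat accounts for at most one such write to $H[i]$.
Thus every failed iteration contains one of $O(w+r)$ steps, and each step lies in at most $k$ iterations.
There are at most $w$ scans, and an iteration without interference succeeds.
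\end{proof}

This proves Theorem~\ref{thm:sifter}, apart from the step bound for the randomized version.

\section{Randomized Wait-Freedom against the Strong Adversary}\label{sec:random}

Fix a strong adversary that makes at most $K$ calls and increments, with at most $k$ calls pending at a time.
Against such an adversary, a linearizable scan cannot simply be treated as atomic~\cite{GHW}.
We therefore use the linearization only in statements that hold for every execution.
Probability enters through the following notion, which does not depend on the linearization.

At any time, side $i$ has a \emph{direction}.
It is up if $\rho_i=2$ and down if $\rho_i=0$.
While $\rho_i=1$ it keeps its former value, except that a coin flip for side $i$ replaces it by the outcome.
A flip for side $i$ is \emph{good} if its outcome differs from the current direction of side $1-i$.
Directions are determined by the writes, increments and flips that have already happened.
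So each flip is good with probability $1/2$, conditioned on the entire past.

A \emph{disruption} is one of the following events: an increment, a sweep, a write to $W$, the final scan of a call, a call becoming out, or a flip or write by a call that is out.

\begin{lemma}\label{lem:disrupt}
Every execution contains $O(K)$ disruptions.
\end{lemma}

\begin{proof}
By Observation~\ref{obs:out} and Lemma~\ref{lem:P1}, only the writes to $W$ need an argument.
Consider a scan that leads $x$ to write in Line~C5, other than the first scan after a sweep by $x$.
Then $x$ has held both seats since its previous scan, and it wrote $W$ in between.
So between the two scans the epoch was incremented or another call wrote $W$, and such a write is stale.
These intervals between scans are disjoint, over all calls.
Hence there are $O(K)$ writes in Line~C5.
No call writes more often in Line~C7 than in Line~C5.
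\end{proof}

Cut the execution at every disruption.
In each remaining interval $I$, the epoch and $W$ are constant, and only the holder of a seat flips for its side or writes its flags.
For each side $i$, cut $I$ again at the first write to $A[i]$, and at any flip or flag write for side $i$ that is based on a scan made before $I$.
This adds at most six cuts to $I$.
Call the intervals strictly between consecutive cuts \emph{pieces}.
By Lemma~\ref{lem:disrupt} there is a number $P=O(K)$ such that no execution has more than $P$ cuts.

\begin{lemma}\label{lem:piece}
Within a piece, $\rho_i$ changes only at flag writes for side $i$.
Writes in Lines~C10, C11 and~C12 set it to 1, 2 and 0, respectively.
A flip for side $i$ occurs only when $\rho_i=1$, and the direction of side $i$ changes only at such flips.
\end{lemma}

\begin{proof}
Let $I$ be the interval that contains the piece, and consider a call that takes seat $i$ during $I$.
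It holds only that seat, because $I$ contains no sweep.
Its name is not in $W$, because it is new or has just executed Line~C8.
If it is displaced during $I$, then it does not become out, so it is moving.
Hence $F[i]=M[i]$, with the current epoch, from its last scan until it is displaced.
So $\rho_i=2$ both before and after that write.
Thus only the first write to $A[i]$ in $I$ can change $\rho_i$, and that write is a cut.

A flip or flag write within the piece is made by the holder, based on a scan in $I$.
Since that scan, nothing that determines $\rho_i$ has changed, and by Line~C7 the holder's name is not in $W$.
So flips occur at rank 1, and the three writes have the stated effects.
A write in Line~C10 leaves the direction unchanged.
A write in Line~C11 or~C12 agrees with the direction set by the flip that preceded it.
\end{proof}

\begin{lemma}\label{lem:three}
No piece contains three consecutive flips that are all good.
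\end{lemma}

\begin{proof}
Suppose a piece does.
After the first of these flips the two directions differ, and a further good flip changes neither.
By Lemma~\ref{lem:piece} the directions are constant from the first flip to the third.
Two of the three flips, $f$ and a later one $f'$, are for the same side $i$.
Let $j=1-i$, and let $x$ be the call that makes $f$.
It cannot be displaced within the piece unless it is moving.
So $x$ makes the write that follows $f$ before $f'$ occurs.

If the outcome of $f$ is up, this write sets $\rho_i=2$.
Side $j$ has direction down, so $\rho_j<2$ until $f'$.
Every scan by a holder of seat $i$ in this time leads to Line~C8, whether the holder is $x$ or a successor.
So no flag of side $i$ is written, and $\rho_i=2$ at $f'$.
This contradicts Lemma~\ref{lem:piece}.

If the outcome of $f$ is down, the write sets $\rho_i=0$.
Side $j$ has direction up, so $\rho_j>0$ until $f'$.
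Call $x$ keeps its seat until it scans again, so it must scan before $f'$.
It then returns in Line~C9.
Its final scan is a disruption within the piece, a contradiction.
\end{proof}

\subsection*{Proof of the step bound in Theorem~\ref{thm:sifter}}

Record for each flip whether it is good, and pad the record with independent fair bits if it is finite.
The result is a sequence of independent fair bits.
Group them into consecutive triples.
By Lemma~\ref{lem:three}, the time span of each triple of actual good flips contains a cut.
These spans are disjoint, so there are at most $P$ such triples.
The $(P+1)$-th all-good triple of the padded sequence has expected index $8(P+1)$.
Hence the expected number of flips is at most $24(P+1)=O(K)$.

Each write in Line~C11 or~C12 follows its own flip.
By Lemma~\ref{lem:piece}, two writes in Line~C10 for the same side and in the same piece are separated by such a write.
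So the expected number of flag writes is $O(K)$.

Finally, consider two consecutive writes in Line~C8 by one call, the first of them to seat $j$.
Suppose the first is not a sweep.
Then the scan before it saw $\rho_j<2$, while the scan before the second saw $F[j]=M[j]$ with the current epoch.
So a flag write or an increment lies between the two scans.
Each such event lies in at most $k$ of these intervals.
Therefore the expected number of writes of all kinds is $O(kK)$.
By Lemma~\ref{lem:scan}, the expected number of steps is $O(k^2K)$.
This completes the proofs of Theorems~\ref{thm:sifter} and~\ref{thm:tas}.

\section{Space and Time Lower Bounds}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}.
An \emph{acquire call} is a call of \lock{} or \TAS{}.
It \emph{acquires} the object if it enters the critical section or returns 0.
A configuration is \emph{quiescent} if no call is pending and every acquisition has been followed by its \unlock{} or \reset{}.
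Consider the quiescent configurations that can be reached with fewer than $N$ acquire calls.
The \emph{write complexity} is the least $s$ such that, from each of them, each process has a solo run that acquires the object and writes at most $s$ distinct registers.
For randomized implementations we are free to choose the outcomes of coin flips.

Clearly $s\le m$.
Also $s\ge1$, since otherwise two processes could acquire the object one after the other without any release.
Let $\lambda=1+\varepsilon$ and $\delta=(1+\lambda)^{-(s-1)}$.
It suffices to show that
\begin{equation}\label{eq:goal}
n\ge ms\log_\lambda(1+\lambda)+2
\qquad\text{implies}\qquad
N-1<\frac{\lambda}{\lambda-1}\,m\,(1+\lambda)^{s-1}.
\end{equation}

A process \emph{covers} a register if its next step writes to it.
A \emph{block write} to a set of registers consists of one step by a covering process for each of them.
We call a process \emph{parked} if it covers a register in a pending acquire call, and the steps of this call form one solo run that is immediately followed by a block write to the registers written in the run.
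The runs of any set of parked processes can be deleted from the execution without affecting the final register values or the state of any other process.

Let $v(R)$ be the number of parked processes that cover register $R$, and define
\[
\Phi=\sum_R\ \sum_{a=0}^{v(R)-1}\lambda^{-a}<\frac{\lambda}{\lambda-1}\,m .
\]
For $t=0,\dots,N-1$ we construct an execution $\alpha_t$ with $t$ acquire calls such that
\begin{enumerate}
\item[(i)] deleting the runs of all parked processes gives an execution that ends in a quiescent configuration;
\item[(ii)] $v(R)\le s\log_\lambda(1+\lambda)$ for every register $R$; and
\item[(iii)] $\Phi\ge t\delta$.
\end{enumerate}
For $t=N-1$, property (iii) gives \eqref{eq:goal}.

Let $\alpha_0$ be empty, and suppose we have $\alpha_t$ with $t\le N-2$.
By (ii) and the assumption on $n$, there are two processes $y$ and $z$ that are not parked.
By (i), process $y$ has a solo run after $\alpha_t$ that acquires the object and writes at most $s$ distinct registers.

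This run writes some register $R$ with $v(R)=0$.
Otherwise, let parked processes perform a block write to all the registers that $y$ wrote.
Neither they nor $z$ can tell the result from the execution in which $y$'s run and the runs of the other parked processes are deleted.
In that execution, let $z$ make an acquire call, and run $z$ and the block writers.
By deadlock-freedom, or by solo termination and linearizability, one of them acquires the object.
The same steps are possible while $y$ still holds the object.
This is a violation with only $t+2\le N$ acquire calls.

List the registers in the order in which $y$ first writes them, up to the first one with $v(R)=0$.
Call them $R_1,\dots,R_u$, where $u\le s$, and let $w_i=\lambda^{-v(R_i)}$.
Choose the least $i$ such that
\[
w_i\ge\delta(1+\lambda)^{i-1}.
\]
Such an index exists, because $w_u=1$.

To obtain $\alpha_{t+1}$, run $y$ until it first covers $R_i$.
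Then let parked processes perform a block write to $R_1,\dots,R_{i-1}$, which makes $y$ parked.
In the execution with the runs of all currently parked processes deleted, the block writers can finish their calls, releasing the object whenever they acquire it.
Append these steps.
Then (i) holds.

Since $w_i\ge\delta$, we had $v(R_i)\le(s-1)\log_\lambda(1+\lambda)$ before $y$ was parked.
As $\log_\lambda(1+\lambda)>1$, property (ii) is preserved.
Parking $y$ increases $\Phi$ by $w_i$.
By the choice of $i$, the block write decreases $\Phi$ by
\[
\sum_{j<i}\lambda w_j\ \le\ \lambda\delta\sum_{j<i}(1+\lambda)^{j-1}\ =\ \delta\bigl((1+\lambda)^{i-1}-1\bigr)\ \le\ w_i-\delta .
\]
So $\Phi$ grows by at least $\delta$, and (iii) holds.
This completes the proof of Theorem~\ref{thm:lower}.

\end{document}
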